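# The Price of Closed-Form Allocations in Pure Exploration with Feedback Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian bandit, sampling each arm in proportion to its inverse squared gap identifies the best arm within a constant factor of the optimal sample complexity. Russo, Song and Pacchiano (2025) asked whether feedback graphs admit a similar formula, and proposed one that multiplies the graph matrix by a single vector. We determine how far this approach can be taken. Among all deterministic rules that access a stochastic graph on $K$ vertices through $r$ adaptive matrix–vector products, the smallest worst-case loss is $K^{\gamma}$ up to a factor $O((r+1)\log K)$. The exponent $\gamma$ is the value of an explicit linear program. It equals $1$ for $r\le3$, then takes the values $3/4,\,2/3,\,22/37,\dots$, and is $2/\sqrt r+O(1/r)$ in general. The lower bound also shows that deterministically approximating a covering linear program within any constant factor takes $\Omega((\log K/\log\log K)^2)$ products. The upper bound is attained by MW-FG, a continuous rule that can be used inside Track and Stop.

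## 1 INTRODUCTION

A feedback graph specifies which rewards a learner sees after each action (Mannor and Shamir, 2011; Alon et al., 2015). For best arm identification with fixed confidence, Russo et al. (2025) found the asymptotically optimal sample complexity $T^\star(\nu)\ln(1/\delta)$ on stochastic graphs. Their algorithm, TaS-FG, attains it by solving a convex program at every step.

For Gaussian bandits this program can be avoided at the cost of a constant factor, by sampling in proportion to the vector $\Delta^{-2}$ of inverse squared gaps (Garivier and Kaufmann, 2016). Russo et al. (2025, Section 3.1.2 and Appendix C.3.3) ask for a comparable closed form on graphs. They propose $\omega_{\rm heur}\propto G\Delta^{-2}$ and sparse variants of it, and report good empirical performance for $\omega_{\rm heur}$. One could refine such a formula by computing its observation rates $G^\top\omega$, reweighting the neglected vertices, and multiplying by $G$ again. We ask what can be achieved with $r$ such products, allowing arbitrary computation between them.

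Up to a factor of two, the allocation problem is a covering linear program. Parallel solvers for these programs use $O(\log^2K)$ iterations at constant accuracy (Luby and Nisan, 1993; Allen-Zhu and Orecchia, 2015). On unweighted graphs of maximum degree $D$, Kuhn and Wattenhofer (2005) approximate fractional domination within $O(kD^{2/k})$ in $O(k^2)$ rounds of message passing. Lower bounds for message passing are given by Kuhn et al. (2016) and Fleming et al. (2026). They rest on each vertex seeing only its neighborhood, so they do not apply to a central procedure that chooses arbitrary vectors.

Work on the matrix–vector model has concentrated on high accuracy. For matrix games with additive error $\epsilon$, the number of products needed is $\epsilon^{-2/3}$ up to logarithms (Kornowski and Shamir, 2025; Karmarkar et al., 2026; Wu and Fang, 2026). Closest to our work, Diakonikolas and Kornowski (2026) prove an $\Omega(\log(1/\epsilon)/\epsilon)$ oracle lower bound for $(1+\epsilon)$-approximation of packing and covering programs. That bound does not grow with $K$ when the approximation factor is fixed, which is the regime relevant to closed-form allocations.

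We find the exact exponent of $K$ in the best worst-case loss, for every number of products (Theorems 1 and 2). Up to a constant, no rule with at most three products has a better guarantee than uniform sampling. A polylogarithmic loss requires $\Omega((\log K/\log\log K)^2)$ rounds, even if each round contains $K^{0.99}$ products. To our knowledge, both the exponents and this nearly squared-logarithmic bound are new in the matrix–vector model.

## 2 PROBLEM SETTING

We first recall the identification problem, then define the rules we study and the exponent that governs them.

### 2.1 Best Arm Identification and Coverage

Let $V=[K]$ with $K\ge2$. A *model* $\nu=(G,\mu)$ consists of a matrix $G\in[0,1]^{K\times K}$ with no zero column, and means $\mu\in\mathbb R^K$ with a unique maximizer $a^\star$. Choosing $v$ reveals a sample of $\mathcal N(\mu_u,1)$ with probability $G_{v,u}$, independently for each $u$. The gaps are $\Delta_u=\mu_{a^\star}-\mu_u$ for $u\ne a^\star$, and $\Delta_{a^\star}=\min_{u\ne a^\star}\Delta_u$.

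An *allocation* is a probability vector $\omega$ on $V$. Its observation rates are $m=G^\top\omega$. Following Russo et al. (2025), let
$$T(\omega;\nu)=\max_{u\ne a^\star}\frac{2}{\Delta_u^2}\Big(\frac1{m_u}+\frac1{m_{a^\star}}\Big),\qquad T^\star(\nu)=\min_\omega T(\omega;\nu).$$
Define the *coverage* $C(\omega)=\min_{u\in V}m_u\Delta_u^2$. Comparing terms gives
$$2/C(\omega)\le T(\omega;\nu)\le 4/C(\omega).\tag{1}$$

### 2.2 Allocation Rules

**Definition 1 (Rule of depth $r$).** A rule is given $K$, $\mu$ and the edge set $\{(v,u):G_{v,u}>0\}$. Up to $r$ times, it selects $x\in\mathbb R^K$ and receives the exact value of $Gx$ or $G^\top x$, as it chooses. It then outputs an allocation $\omega(\nu)$. Every choice is an arbitrary deterministic function of the information received so far.

Our lower bound also covers *rules of width $w$*. In each of its $r$ rounds, such a rule submits up to $w$ vectors and receives both products for each of them.

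**Definition 2 (Loss).** The loss of a rule is $\sup_\nu T(\omega(\nu);\nu)/T^\star(\nu)$, over models with $K$ vertices. We write $\rho_r(K)$ for the infimum of the loss over rules of depth $r$.

Section 4.2 shows that, for continuous rules, this ratio is the factor by which the asymptotic sample complexity of TaS-FG increases.

**Example 2.1.** Uniform sampling has depth $0$. Its loss is at most $K$, because it dominates $\omega/K$ for every allocation $\omega$. The rule $\omega_{\rm heur}$ has depth $1$ and infinite loss. Indeed, for $G={\rm diag}(1,\epsilon)$ and unit gaps, $T(\omega_{\rm heur};\nu)\ge2/\epsilon^2$ while $T^\star(\nu)\le8/\epsilon$.

### 2.3 The Exponent

**Definition 3.** For $n\ge1$, let $\gamma_n$ be the largest $\gamma$ for which there are numbers $1\ge z_1\ge\dots\ge z_n\ge0$ with
$$\sum_{t=1}^{s}(\gamma+z_s-z_t)^+\le1\qquad\text{for all }s\in[n].\tag{2}$$

Introducing a variable for each positive part turns this into a linear program, so $\gamma_n$ is rational. The next lemma is proved in Appendix A.

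**Lemma 1.** *For all $n\ge 1$,*
$$\sqrt{2/n}-\frac1{2n}\le\gamma_n\le\sqrt{2/n}+\frac2n .$$
*Moreover, $(\gamma_1,\dots,\gamma_5)=(1,\,1,\,3/4,\,2/3,\,22/37)$.*

**Notation.** Throughout, $n=\lfloor r/2\rfloor+1$, so that $2n-2\le r\le2n-1$. We write $(x)^+=\max(x,0)$, $\mathbf 1_S$ for the indicator vector of $S$, and $\mathbf 1=\mathbf 1_V$. Inequalities between vectors are entrywise.

## 3 LOWER BOUNDS FOR ALLOCATION RULES

We use a resisting oracle, which builds the instance while answering the rule's queries. This technique goes back to Nemirovski and Yudin (1983), and was applied to matrix games by Kornowski and Shamir (2025). The idea of concealing an imbalance by passing it along a sequence of vertex classes comes from the cluster trees of Kuhn et al. (2016). All results of this section are proved in Appendix B.

### 3.1 Lower Bound for General Graphs

**Theorem 1.** *Fix a rule of depth $r$ and width $w\ge1$, and let $L=K/(16n^4w)$. There are models $\nu,\nu'$, with the same means, all gaps equal to $1$ and all $K^2$ edges present, on which the rule receives the same answers and*
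$$T^\star(\nu)\le16n,\qquad T(\omega(\nu);\nu)\ge2L^{\gamma_n},\qquad T^\star(\nu')\ge2L^{\gamma_n}.$$
*In particular, there is a universal constant $c>0$ such that*
$$\rho_r(K)\ge \frac{c}{n}\,K^{\gamma_n}\qquad\text{for all }r\ge0,\ K\ge2.$$

**Discussion and scaling.** The characteristic time of the hard model is bounded independently of $K$, yet the rule's allocation is polynomially worse. The exponents are as follows.

| products $r$ | 0–3 | 4–5 | 6–7 | 8–9 | $r\to\infty$ |
|---|---|---|---|---|---|
| exponent of $K$ | $1$ | $3/4$ | $2/3$ | $22/37$ | $2/\sqrt r+O(1/r)$ |

Since every edge is present, knowing dominating sets, independent sets or self-loops does not help. The second model shows that the same obstruction applies to estimating $T^\star$.

**Idea of the construction.** The observed vertices are divided into types $0,\dots,n$, and type $s\ge1$ has relative size $L^{z_s}$. For each $s\ge1$, a few hidden actions observe type $s$ about $q=L^{\gamma_n}/2$ times more often than the background rate.

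This excess would show in the column sums, so we cancel it with decoy actions that observe type $s$ less often. The decoys would then stand out in the row sums, so we give them an excess on type $s-1$. That excess needs decoys of its own, and so on. Passing through type $t$ multiplies the number of decoys by about $L^{\gamma_n+z_s-z_t}$. The process ends at a type that can absorb the excess. Constraint (2) says that all the decoys fit in the graph, and the rule needs two rounds to uncover each type.

**Corollary 1.** *Fix $\epsilon,d>0$. A deterministic procedure of width at most $K^{1-\epsilon}$ needs $\Omega((\ln K/\ln\ln K)^2)$ rounds for each of the following tasks:*

1. *outputting an allocation with loss at most $(\ln K)^d$;*
2. *estimating $T^\star(\nu)$ within a factor $(\ln K)^d$;*
3. *estimating $\min\{\mathbf 1^\top x: G^\top x\ge\mathbf 1,\ x\ge0\}$ within a factor $(\ln K)^d$.*

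### 3.2 Lower Bound for Undirected Self-Aware Graphs

The exponent $2/\sqrt r+O(1/r)$ persists when the graph is undirected and the learner always sees the reward of its own action.

**Corollary 2.** *For fixed $r$, every rule of depth $r$ has loss $\Omega(K^{\gamma_n/(1+\gamma_n)})$ on the models with $2K$ vertices whose matrix is symmetric with unit diagonal.*

In these models every row and column has maximum entry $1$. The bound therefore also holds for rules that are told these maxima, which positive linear programming solvers commonly use for initialization.

## 4 MW-FG ALGORITHM

We now give MW-FG (Multiplicative Weights for Feedback Graphs), a rule that attains the exponent of Theorem 1.

### 4.1 Allocation Rule

Let $A=G\,{\rm diag}(\Delta_1^2,\dots,\Delta_K^2)$, so that $C(\omega)=\min_u(A^\top\omega)_u$. A product with $A$ or $A^\top$ costs one product with $G$ or $G^\top$.

As in Luby and Nisan (1993), the weights of actions only increase, and do so multiplicatively. Each step spreads a fixed budget over the vertices that are still poorly covered. An action's weight then grows according to how much of this budget it collects, with no cap on the growth factor. Since the optimal coverage is unknown, the budget is shared among a grid of target levels.

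> **Algorithm 1: MW-FG**
>
> 1. Set $\ell=\lceil\log_2K\rceil+2$ and $x_1=\mathbf 1/K$.
> 2. For $t=1,\dots,n-1$:
>    - Compute $y_t=A^\top x_t$. If $t=1$, set $\Theta=\{2^i\min_uy_1(u):0\le i<\ell\}$.
>    - For $\theta\in\Theta$, set $\psi_{t,\theta}(u)=\min\{1,(2-y_t(u)/\theta)^+\}$.
>    - Set $p_t=\sum_{\theta\in\Theta}\psi_{t,\theta}\big/\big(2\theta\max\{1,\|\psi_{t,\theta}\|_1\}\big)$.
>    - Compute $Ap_t$ and set $x_{t+1}(v)=x_t(v)\big(1+(Ap_t)_v/(n\ell)\big)$.
> 3. Return $x_n/\|x_n\|_1$.

The following guarantees are proved in Appendix C.

**Theorem 2.** *MW-FG uses $2n-2\le r$ products, its output is continuous in $\nu$, and its loss is at most $16n\ell\,(2K)^{\gamma_n}$. Together with Theorem 1, this gives universal constants $c,c'>0$ such that*
$$\frac cn\,K^{\gamma_n}\le\rho_r(K)\le c'n\ln K\cdot K^{\gamma_n}\qquad\text{for all }r\ge0,\ K\ge2.$$

**Corollary 3.** *For large $K$ and $\ln^4K\le\rho\le\sqrt K$, the least $r$ with $\rho_r(K)\le\rho$ is $\Theta((\ln K/\ln\rho)^2)$. If $\ln\rho/\ln\ln K\to\infty$ and $\ln\rho/\ln K\to0$, it is*
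$$(4+o(1))\Big(\frac{\ln K}{\ln\rho}\Big)^2 .$$

### 4.2 Sample Complexity Guarantees

A rule is used inside TaS-FG in the same way as $\omega_{\rm heur}$. Let $\hat\nu(t)$ be the empirical model and $N(t)$ the vector of action counts. The target at time $t$ is $\omega(\hat\nu(t))$.

If some count is below $\sqrt t-K/2$, the algorithm chooses a least-sampled action. Otherwise it chooses the action whose count lags furthest behind the sum of its targets. It stops at the first time $\tau$ at which
$$\Lambda(t):=t/T(N(t)/t;\hat\nu(t))\ \ge\ \beta(t,\delta).$$
The threshold of Russo et al. (2025) has the form $\beta(t,\delta)=\beta_0(\delta)+6\ln(1+\ln t)$, with $\beta_0(\delta)\sim\ln(1/\delta)$ as $\delta\to0$. While $\hat\nu(t)$ is not yet a model, we use a uniform target and set $\Lambda(t)=0$.

**Proposition 1.** *If the rule is continuous at $\nu$ and $T(\omega(\nu);\nu)<\infty$, then almost surely*
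$$\lim_{\delta\to0}\frac{\tau}{\ln(1/\delta)}=T(\omega(\nu);\nu).$$

Thus every continuous rule of depth $r$ makes TaS-FG slower than optimal by a factor at least $cK^{\gamma_n}/n$ on some model. With MW-FG, the factor is at most $c'n\ln K\cdot K^{\gamma_n}$ on every model.

## 5 CONCLUSIONS

No formula built from a bounded number of matrix–vector products is within a constant factor of optimal on all stochastic feedback graphs. With $r$ products, the best worst-case loss has exponent exactly $\gamma_{\lfloor r/2\rfloor+1}$, and MW-FG attains it.

The lower bound concerns deterministic rules that learn the edge probabilities through products. It does not cover randomized queries or entrywise transformations of $G$. A solver that is warm-started across sampling steps also falls outside it, since its total number of products is unbounded. We leave open whether randomization improves the order $1/\sqrt r$ of the exponent.

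# Supplementary Material

## A Properties of the Exponent

*Proof of Lemma 1.*

**Lower bound.** Take $z_t=1-t/n$ and $\gamma=\sqrt{2/n}-1/(2n)$. The function $x\mapsto(\gamma-x)^+$ is convex, so its value at the midpoint of an interval is at most its average there. Hence the left side of (2) is at most
$$\sum_{i\ge0}(\gamma-i/n)^+\le n\int_{-1/(2n)}^\infty(\gamma-x)^+dx=\frac n2\Big(\gamma+\frac1{2n}\Big)^2=1 .$$

**Upper bound.** Let $(\gamma,z)$ be feasible with $\gamma>0$, and set $F(y)=\sum_{t:z_t\ge y}(\gamma+y-z_t)^+$. If the sum is nonempty, it runs over $t\le s$ for some $s$ with $z_s\ge y$. Therefore $F(y)\le1$ by (2).

Each index $t$ contributes $\gamma^2/2$ to $\int_{-\gamma}^1F$. Thus $n\gamma^2/2\le1+\gamma$, which gives
$$\gamma\le\frac{1+\sqrt{1+2n}}{n}\le\sqrt{2/n}+\frac2n.$$

**Small values.** The stated values are feasible with, respectively,
$$z=(1),\quad(1,0),\quad(1,\tfrac12,0),\quad(1,\tfrac23,\tfrac13,0),\quad\tfrac1{37}(37,30,19,10,0).$$
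For optimality, put $d_i=z_i-z_{i+1}$, so that $\sum_id_i\le1$. Keeping the last one, two or three terms of (2) yields
$$\gamma\le1,\qquad d_i\ge2\gamma-1,\qquad d_i+2d_{i+1}\ge3\gamma-1 .$$
The first inequality settles $n\le2$. Summing the second over $i$ settles $n=3,4$. For $n=5$, add the second inequality for $i=1$ with weight $5$ to the third for $i=1,2,3$ with weights $3,2,4$. This gives $8\ge8\sum_id_i\ge37\gamma-14$. ∎

## B Proofs of the Lower Bounds

All three lower bounds follow from one statement about matrices.

**Proposition 2.** *Let $n,w\ge1$ be integers, $L=K/(16n^4w)$ and $q=L^{\gamma_n}/2$, and assume $q\ge1$. Consider a deterministic procedure that makes $2n-1$ rounds of width $w$ and outputs $x^{\rm out}\in\mathbb R^K$. There are matrices $G,G'\in[\frac1{4q},1]^{K\times K}$ on which it receives the same answers, and a set $U\subseteq V$ with $|U|\ge w$, such that:*

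1. *some allocation $\omega^\circ$ satisfies $G^\top\omega^\circ\ge\mathbf 1/(4n)$;*
2. *$(G^\top x^{\rm out})_u=\langle\mathbf 1,x^{\rm out}\rangle/(2q)$ for all $u\in U$;*
3. *$G'_{v,u}=1/(2q)$ for all $v\in V$ and $u\in U$.*

Section B.1 defines small matrices indexed by types. Section B.2 makes each vertex a mixture of types, and Section B.3 chooses these mixtures in response to the queries.

### B.1 The Matrices of Types

Write $\gamma=\gamma_n$ and fix $z$ satisfying (2). Since $q\ge1$ and $\gamma>0$, we have $L>1$. The *column types* $0,\dots,n$ have masses $c_i=L^{z_i}$ for $i\ge1$ and $c_0=c_1$. Thus
$$L\ge c_0\ge c_1\ge\dots\ge c_n\ge1.$$

Fix $s\in[n]$ and let $E=qc_s$. Let $h$ be the largest $j\in\{1,\dots,s-1\}$ with $c_j\ge E$, or $h=0$ if there is none. The *row types* for $s$ are $J_s=\{h,\dots,s\}$.

Define a matrix $P=P^s$ with rows $J_s$ and columns $0,\dots,n$, whose only nonzero entries are
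$$P_{j,h}=-\frac E{c_h}\quad(h<j\le s),\qquad P_{j,j+1}=-1\quad(h\le j<s),$$
$$P_{h,h}=\frac{c_{h+1}}{c_h},\qquad P_{j,j}=\frac{E+c_{j+1}}{c_j}\quad(h<j<s),\qquad P_{s,s}=q.$$
The row types have masses $a_j=a^s_j$, defined by $a_s=1$ and $a_{j-1}=P_{j,j}\,a_j$ for $h<j\le s$. Finally, let
$$B^s_{j,i}=b_i+P^s_{j,i},\qquad\text{where } b_0=2q\text{ and }b_i=2\text{ for }i\ge1.$$

**Lemma 2.** *For every $s\in[n]$:*

- *(a) $\sum_iP_{j,i}c_i=0$ for every $j$, and $\sum_ja_jP_{j,i}=0$ for every $i$.*
- *(b) $P_{j,i}=0$ if $i\ge j+2$, and $P_{j,i}=P_{j',i}$ if $j,j'>i$.*
- *(c) All entries of $B^s$ lie in $[1,4q]$. Moreover $B^s_{s,0}\ge q$ and $B^s_{s,s}\ge q$.*
- *(d) $1\le a_j\le L$ for every $j\in J_s$.*

*Proof.* (a) The weighted row sums are $c_{h+1}-c_{h+1}$ for $j=h$, then $-E+(E+c_{j+1})-c_{j+1}$ for $h<j<s$, and $-E+qc_s$ for $j=s$. All of them vanish.

The weighted sum of column $i$ is $a_iP_{i,i}-a_{i-1}=0$ for $h<i\le s$, and the columns outside $J_s$ are zero. The row identities give $\sum_{j,i}a_jP_{j,i}c_i=0$, so the remaining column $h$ also has weighted sum zero.

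(b) This is read off the definition.

(c) The entries of $P$ in column $0$ lie in $[-q,1]$, because $c_0=c_1\ge c_s$. Its other entries lie in $[-1,q+1]$, because the masses $c_i$ are nonincreasing and $c_h\ge E$ when $h\ge1$. Adding $b_i$ and using $q\ge1$ gives the claims.

(d) For $h<j<s$ we have $c_{j+1}\le c_j<E$. Consequently, for $h<j\le s$,
$$1\le P_{j,j}\le 2E/c_j=L^{\gamma+z_s-z_j}.$$
By (2), $1\le a_j\le a_h\le\prod_{t=h+1}^sL^{\gamma+z_s-z_t}\le L$. ∎

### B.2 Vertices as Mixtures of Types

A *family* on a set $S\subseteq V$ is a list of nonnegative vectors, called *pieces*, that sum to $\mathbf 1_S$. Each piece has an index and a prescribed positive mass.

Partition $V$ into sets $V_1,\dots,V_n$, each of size at least $\lfloor K/n\rfloor$. Since $L>1$, we have $K>n$, so each size is at least $K/(2n)$. We use the following families:

- one *column family* $(g_i)_{i=0}^n$ on $V$, with masses $c_i$;
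- for each $s\in[n]$, one *row family* $(f_{s,j})_{j\in J_s}$ on $V_s$, with masses $a^s_j$.

The index of $g_i$ is $i$, and that of $f_{s,j}$ is $j$. Any choice of these families defines
$$G=\frac1{4q}\sum_{s=1}^n\sum_{j\in J_s}\sum_{i=0}^nB^s_{j,i}\,f_{s,j}\,g_i^\top.\tag{3}$$
Each entry of $4qG$ is a convex combination of entries of one matrix $B^s$. Hence $G\in[\frac1{4q},1]^{K\times K}$ by Lemma 2(c).

Call a vector $x$ *$t$-blind* for a family if the ratio $\langle\text{piece},x\rangle/\text{mass}$ is the same for all pieces of index at least $t$. This common ratio can be computed from $x$ and the pieces of index less than $t$, since those determine the sum of the remaining pieces. If there is no piece of index at least $t$, we take the ratio to be $0$.

**Lemma 3.** *Let $0\le t\le n$.*

- *(a) If $x$ is $t$-blind for the column family, then $Gx$ is determined by $x$ and the pieces of index less than $t$ in all families.*
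- *(b) If $x$ is $t$-blind for every row family, then $G^\top x$ is determined by $x$, the pieces of index less than $t$, and $g_t$. Moreover, $(G^\top x)_u=\langle\mathbf 1,x\rangle/(2q)$ whenever $g_0(u)=\dots=g_t(u)=0$.*

*Proof.* (a) Let $\xi$ be the common ratio. All inner products $\langle g_i,x\rangle$ are determined by the given data. By Lemma 2(a), the coefficient of $f_{s,j}$ in $4qGx$ is
$$\sum_ib_i\langle g_i,x\rangle+\sum_{i<t}P^s_{j,i}\big(\langle g_i,x\rangle-\xi c_i\big).$$
By Lemma 2(b), for fixed $s$ this coefficient is the same for all $j\ge t$. Those pieces therefore enter only through their sum, which is $\mathbf 1_{V_s}-\sum_{j<t}f_{s,j}$.

(b) Let $\xi_s$ be the common ratio in row family $s$. By Lemma 2(a),
$$4qG^\top x=\langle\mathbf 1,x\rangle\big(2\cdot\mathbf 1+(2q-2)g_0\big)+\sum_{s,i}\ \sum_{j\in J_s,\,j<t}P^s_{j,i}\big(\langle f_{s,j},x\rangle-\xi_sa^s_j\big)\,g_i .$$
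By Lemma 2(b), all terms with $i>t$ vanish. Both claims follow. ∎

The next lemma is a standard extreme-point argument. It lets us split off a piece that past queries cannot detect, while keeping most vertices unmixed. Write $\#\varphi$ for the number of coordinates of $\varphi$ equal to $1$.

**Lemma 4.** *Let $\varphi\in[0,1]^K$ and $\theta\in[0,1]$, and let $X$ be a set of $k$ vectors. There is $f$ with $0\le f\le\varphi$ such that*
$$\langle f,x\rangle=\theta\langle\varphi,x\rangle\quad\text{for all }x\in X,\qquad\#(\varphi-f)\ge(1-\theta)\,\#\varphi-(k+1).$$

*Proof.* Let $O=\{u:\varphi_u=1\}$. Consider the polytope of vectors $0\le f\le\varphi$ that satisfy the equalities for all $x\in X\cup\{\mathbf 1_O\}$. It contains $\theta\varphi$, so it has an extreme point $f$. There are at most $k+1$ equalities, so at most $k+1$ coordinates satisfy $0<f_u<\varphi_u$.

Since $\sum_{u\in O}(1-f_u)=(1-\theta)|O|$, at least $(1-\theta)|O|$ coordinates in $O$ have $f_u<1$. All but at most $k+1$ of them have $f_u=0$. ∎

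### B.3 The Adversary: Proof of Proposition 2

Regard $x^{\rm out}$ as the only vector of an extra round $2n$, which needs no answer. The procedure then submits at most $2nw$ vectors in total.

**Cutting the pieces.** In each family, the adversary fixes the pieces in increasing order of index. To *cut* the next piece, it applies Lemma 4 with the following inputs:

- $\varphi$ is the part of $\mathbf 1_S$ not yet assigned;
- $\theta$ is the mass of the piece divided by the total mass not yet assigned;
- $X$ is the set of all vectors submitted so far, including those of the current round.

The last piece of a family is what remains after all the others are cut. For $t=0,\dots,n-1$, the schedule is:

- in round $2t+1$, cut $g_t$;
- in round $2t+2$, cut $f_{s,t}$ for every $s$ with $t\in J_s\setminus\{s\}$.

**Answering the queries.** For $x\in X$, the new piece and the new remainder have the same ratio of inner product to mass as the old remainder. Hence the following hold regardless of later queries.

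- A vector of round $2t+1$ is $t$-blind for every family. At that point $g_t$ and all pieces of index less than $t$ are fixed.
- A vector of round $2t+2$ is $(t+1)$-blind for the column family and $t$-blind for every row family. At that point all pieces of index at most $t$ are fixed.

In both cases Lemma 3 expresses $Gx$ and $G^\top x$ through pieces that are already fixed, and the adversary returns these values. They agree with the matrix (3) obtained at the end. As the procedure is deterministic, its run on that matrix is the run just described.

**Unmixed vertices.** Each family undergoes at most $n$ cuts. In each cut, the additive loss in Lemma 4 is at most $2nw+1\le3nw$. The product of the factors $1-\theta$ is the mass of the last piece divided by the total mass. All masses lie in $[1,L]$, so this quotient is at least $1/((n+1)L)\ge1/(2nL)$.

The number of coordinates equal to $1$ in the last piece of each family is therefore at least
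$$\frac K{2n}\cdot\frac1{2nL}-3n^2w=n^2w .$$
Let $U=\{u:g_n(u)=1\}$, so that $|U|\ge w$. For each $s$, choose $v_s$ with $f_{s,s}(v_s)=1$.

**Claim 1.** By Lemma 2(c),
$$4qG_{v_s,u}=\sum_iB^s_{s,i}\,g_i(u)\ge q\big(g_0(u)+g_s(u)\big).$$
Summing over $s$ gives $\sum_sG_{v_s,u}\ge1/4$ for every $u$. Take $\omega^\circ$ uniform on $v_1,\dots,v_n$.

**Claim 2.** The vector $x^{\rm out}$ is $(n-1)$-blind for every row family, and $g_0,\dots,g_{n-1}$ vanish on $U$. Apply Lemma 3(b).

**Claim 3.** The only cut of round $2n$ is that of $f_{n,n-1}$. Define $G'$ by making this cut proportionally instead, with $f=\theta\varphi$. This choice satisfies the equalities of Lemma 4 for every vector, so all earlier answers remain valid.

Every vector is now $(n-1)$-blind for row family $n$. The same holds for the other row families, since each has at most one piece of index at least $n-1$. Applying Lemma 3(b) to the coordinate vectors gives $G'_{v,u}=1/(2q)$ for $u\in U$. ∎

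### B.4 Proofs of Theorem 1 and Its Corollaries

In all three proofs, $\mu=(1,0,\dots,0)$, so every gap equals $1$.

*Proof of Theorem 1.* If $L^{\gamma_n}<2$, use the all-ones matrix for both models. Then $T(\omega;\nu)=4$ for every $\omega$, and the three inequalities hold.

Otherwise apply Proposition 2, adding an empty round if $r=2n-2$. Let $\nu=(G,\mu)$ and $\nu'=(G',\mu)$. Under $\nu$, the allocation $\omega^\circ$ has coverage at least $1/(4n)$, while the rule's output has coverage at most $1/(2q)$. Under $\nu'$, every allocation has coverage at most $1/(2q)$. The three inequalities follow from (1) and $4q=2L^{\gamma_n}$.

Taking $w=1$ gives $\rho_r(K)\ge(K/(16n^4))^{\gamma_n}/(8n)$. By Lemma 1, $(16n^4)^{\gamma_n}$ is bounded by a universal constant. ∎

*Proof of Corollary 1.* Lemma 1 gives $\gamma_n\ge0.9/\sqrt n$. For $w\le K^{1-\epsilon}$, we therefore have
$$\ln q\ge0.9\,\epsilon\ln K/\sqrt n-O(1).$$
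Suppose $n\le\kappa(\ln K/\ln\ln K)^2$, with $\kappa=\kappa(\epsilon,d)>0$ small enough. Then $q/(4n)>(\ln K)^{2d}$ for large $K$.

By Theorem 1, both the loss and $T^\star(\nu')/T^\star(\nu)$ are at least $q/(4n)$. By Proposition 2, the covering program has value at most $4n$ for $G$ and at least $2q$ for $G'$. The procedure returns the same output on both matrices, so it fails at each of the three tasks. ∎

*Proof of Corollary 2.* Let $w=\lceil K^{\gamma_n/(1+\gamma_n)}\rceil\ge2$. For fixed $r$ we have $q=\Theta(w)$, so $q\ge1$ for large $K$. Run the rule on
$$\widetilde G=\begin{pmatrix}\mathbf 1\mathbf 1^\top&G\\G^\top&{\rm Id}\end{pmatrix}.$$
The edge set of $\widetilde G$ is the same for every positive $G$. One product with $\widetilde G$ can be simulated by one round of width $2$ on $G$.

Write the output allocation as $(x,x')$ and apply Proposition 2 with $x^{\rm out}=x$. The allocation $(\omega^\circ,0)$ has coverage at least $1/(4n)$. On the other hand, some $u\in U$ has $x'_u\le1/w$. The rule's allocation observes the second copy of $u$ at rate at most $1/(2q)+1/w$. By (1), the loss is $\Omega(w)$. ∎

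## C Analysis of MW-FG

### C.1 Allocation Rule

*Proof of Theorem 2.* Each iteration uses two products. Since $A$ has no zero column, $\min_uy_1(u)>0$, and every operation is continuous in $\nu$. For the analysis only, carry out iteration $t=n$ as well.

**The total weight stays bounded.** On the support of $\psi_{t,\theta}$ we have $y_t<2\theta$. Hence $\langle y_t,p_t\rangle\le\ell$, and
$$\|x_{t+1}\|_1=\|x_t\|_1+\frac{\langle y_t,p_t\rangle}{n\ell}\le\|x_t\|_1+\frac1n .$$
Thus $\|x_t\|_1\le2$ for all $t\le n+1$.

**Choice of a level.** Let $\eta=\min_uy_n(u)$. Since $x_1\le x_n\le2Kx_1$, the number $\eta$ lies between $\min_uy_1(u)$ and $2K\min_uy_1(u)$. So there is $\theta\in\Theta$ with $\eta\le\theta\le2\eta$.

Write $\psi_t=\psi_{t,\theta}$ and $c_t=\|\psi_t\|_1$. The vectors $x_t$ are nondecreasing in $t$, so the vectors $\psi_t$ are nonincreasing. Also $\psi_n(u)=1$ at a minimizer $u$ of $y_n$. Therefore
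$$K\ge c_1\ge\dots\ge c_n\ge1.$$

**Some action grows quickly.** Let $\omega^\circ$ maximize the coverage. Set $C^\star=C(\omega^\circ)$ and $q=C^\star/(2\theta n\ell)$.

Fix $s\in[n]$. Since $\langle\omega^\circ,A\psi_s\rangle\ge C^\star c_s$, some action $v$ satisfies $(A\psi_s)_v\ge C^\star c_s$. For every $t\le s$, the inequality $\psi_t\ge\psi_s$ gives
$$\frac{(Ap_t)_v}{n\ell}\ge\frac{(A\psi_s)_v}{2\theta c_tn\ell}\ge\frac{qc_s}{c_t}.$$
It follows that
$$2\ge x_{s+1}(v)\ge\frac1K\prod_{t=1}^s\max\Big\{1,\frac{qc_s}{c_t}\Big\}.$$
Take logarithms to base $2K$. The numbers $z_t=\log_{2K}c_t$ and $\gamma=\log_{2K}q$ then satisfy (2) for every $s$. By Definition 3, $q\le(2K)^{\gamma_n}$.

**Conclusion.** We have shown $C^\star=2\theta n\ell q\le4\eta n\ell(2K)^{\gamma_n}$. The output $\omega$ has coverage at least $\eta/2$. By (1),
$$\frac{T(\omega;\nu)}{T^\star(\nu)}\le\frac{8/\eta}{2/C^\star}\le16n\ell\,(2K)^{\gamma_n}.\qquad∎$$

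*Proof of Corollary 3.* Uniformly over $n\le\ln^2K$, Theorem 2 gives
$$\big|\ln\rho_r(K)-\gamma_n\ln K\big|\le3\ln\ln K+O(1).$$
If $\rho\ge\ln^4K$ and $K$ is large, the right side is at most $0.8\ln\rho$. Then $\rho_r(K)\le\rho$ when $\gamma_n\ln K\le0.2\ln\rho$, and $\rho_r(K)>\rho$ when $\gamma_n\ln K>1.8\ln\rho$.

By Lemma 1, the least sufficient $n$ is therefore $\Theta((\ln K/\ln\rho)^2)$, which lies in the range $n\le\ln^2K$. For $\rho\le\sqrt K$ it is at least $3$, because $\gamma_1=\gamma_2=1$. So the least $r$ has the same order.

In the second regime the error term is $o(\ln\rho)$, and $\gamma_n\sim\sqrt{2/n}$. The least $n$ is then $(2+o(1))(\ln K/\ln\rho)^2$, and $r\sim2n$. ∎

### C.2 Sample Complexity Analysis

*Proof of Proposition 1.* We follow the argument that Russo et al. (2025) give for $\omega_{\rm heur}$. The sampling rule is D-tracking applied to the running averages of the targets. We use two properties of D-tracking from Garivier and Kaufmann (2016, Lemma 17): every count tends to infinity, and if the tracked vectors converge, then $N(t)/t$ converges to the same limit.

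The first property and the law of large numbers give $\hat\nu(t)\to\nu$ almost surely. By continuity of the rule, the targets and their running averages converge to $\omega(\nu)$. Hence $N(t)/t\to\omega(\nu)$, and
$$\Lambda(t)/t\to1/T(\omega(\nu);\nu)\in(0,\infty).$$

The sampling rule does not depend on $\delta$. On this almost sure event, $\tau$ is therefore finite for every $\delta$. Also $\tau\to\infty$ as $\delta\to0$, because each $\Lambda(t)$ is finite. Dividing the inequalities
$$\Lambda(\tau-1)<\beta(\tau-1,\delta),\qquad\Lambda(\tau)\ge\beta(\tau,\delta)$$
by $\tau$ gives $\beta_0(\delta)/\tau\to1/T(\omega(\nu);\nu)$. Since $\beta_0(\delta)\sim\ln(1/\delta)$, the claim follows. ∎
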